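# How many candidate test sets does a cost-aware treatment regime need? Sharp rates in Gaussian models

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced Q-learning selects, for each individual and stage, one set of costly covariates from a list of candidates. Listing all subsets is infeasible in high dimensions, so it is natural to ask how much profit a shorter list gives up. We determine the worst-case population loss when covariates and outcomes are jointly Gaussian, outcome variances are bounded, and the numbers of stages and treatments are fixed. With two stages and binary treatments, the best lists of sizes $K_1$ and $K_2$ lose an amount of order $K_1^{-2/3}+K_2^{-1/2}$. The upper bound does not depend on the number of covariates, their correlations or their prices. The lower bound holds with additive prices and nearly uncorrelated covariates. We obtain the exact exponents for every number of stages. With $T$ binary stages, a loss of $\varepsilon$ requires order $\varepsilon^{-(2^{T+1}-T-2)/2}$ candidates at the last stage, compared with $\varepsilon^{-1/2}$ when covariates are independent across stages. Without Gaussianity, exponentially many candidates can be necessary even if all treatment contrasts are linear.

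## 1 Introduction

A dynamic treatment regime (DTR) prescribes a treatment at each of several stages, using what is known about the individual at that time (Murphy, 2003). What is known is itself a decision, because tests must be ordered and paid for. Robins et al. (2008) and Liu et al. (2021) estimate joint testing and treatment strategies when tests affect the outcome only through treatment. Chen and Zhang (2025) let the regime decide which covariates to assess for each individual. They maximize the profit, defined as expected outcome minus expected cost.

Their balanced Q-learning method takes two lists $\mathcal J_1,\mathcal J_2$ of candidate covariate sets and fits contrast functions for every pair of candidates. Their regret bound is relative to the best regime that uses these lists. They point out that including every subset is computationally out of reach in high dimensions, and leave this case open. Later work also takes the testing options as given. Zhou et al. (2026) learn sequential testing policies by doubly robust Q-learning. Kim et al. (2026) select one subset for the whole population, with a regret bound involving the logarithm of the number of feasible subsets. To our knowledge, the profit lost by restricting the lists has not been quantified.

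In this work, we determine the worst-case order of this loss over Gaussian models with bounded outcome variance. After rescaling, this class contains the simulation designs of Chen and Zhang. The list sizes needed for a loss of $\varepsilon$ do not grow with the number of covariates. Table 1 shows them for binary treatments.

| Stages | General Gaussian model | Covariates independent across stages |
|---|---|---|
| 1 | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| 2 | $\varepsilon^{-3/2},\ \varepsilon^{-2}$ | $\varepsilon^{-3/2},\ \varepsilon^{-1/2}$ |
| 3 | $\varepsilon^{-7/2},\ \varepsilon^{-5},\ \varepsilon^{-11/2}$ | $\varepsilon^{-7/2},\ \varepsilon^{-3/2},\ \varepsilon^{-1/2}$ |

*Table 1: Worst-case necessary and sufficient list sizes at successive stages, up to constants.*

The last stage poses the simplest treatment decision, yet it needs the longest list. Which tests are worth ordering now depends on which were skipped earlier, so the last list must reproduce the variety of all earlier choices. Correlations that vanish as $\varepsilon\to0$ are enough to cause this.

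The closest mathematical precedents concern finite menus in other fields. In pricing, $K$ contracts lose order $K^{-2}$ for scalar customer types (Wilson, 1989), and quantization gives $K^{-2/d}$ for $d$-dimensional types (Bergemann et al., 2021). Finite adaptability in optimization poses a similar question (Bertsimas and Caramanis, 2010). In linear-quadratic Gaussian control, one measurement schedule serves every trajectory (Meier et al., 1967), which is no longer true with discrete treatments. Our one-step upper bound adapts the convex approximation argument of Dudley (1974) and Bronshtein and Ivanov (1975). Our lower bound ends with the standard volume argument of quantization (Graf and Luschgy, 2000). The main new step is to show that the dimensions of successive stages add, and that this sum is attained by ordinary subsets of covariates with additive prices.

**Organization.** Section 2 defines the loss. Section 3 describes the optimal regime and constructs short lists. Section 4 states the results, and Section 5 discusses their limits. The supplementary material contains all proofs.

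## 2 Problem Formulation

**Notation.** Write $[k]=\{1,\dots,k\}$, and let $\|\cdot\|$ be the Euclidean norm. For a vector $x$, $\max x$ is its largest coordinate and $x^\perp$ is its projection onto $\mathbf 1^\perp$, the orthogonal complement of the all-ones vector. There are $T\ge1$ stages and $m\ge2$ treatments per stage. Put
$$
q_t=m^{T-t+1},\qquad d_t=q_t-1,\qquad D_t=d_1+\dots+d_t .
$$
Vectors $x\in\mathbb R^{q_t}$ are indexed by the remaining treatments $a_{t:T}=(a_t,\dots,a_T)$, and $x^a\in\mathbb R^{q_{t+1}}$ is the block with $a_t=a$. The positive constants $c,C$ depend only on $(T,m)$ and may change between occurrences.

**Test data.** For $a\in[m]^T$, an individual has finite-dimensional potential covariates $S_t(a_{1:t-1})$, $t\in[T]$, and a potential outcome $Y(a)$. At stage $t$, a fixed set of baseline coordinates of $S_t$ is revealed. The regime chooses a set $J_t$ of the other coordinates, observes them, and assigns a treatment $A_t$. Each decision is a measurable function of the preceding observations. The case $T=m=2$ is the protocol of Chen and Zhang.

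**The utility and cost.** Assessing a set $j$ has price $\mathrm{Cost}_t(j)\in[0,\infty)$, with $\mathrm{Cost}_t(\emptyset)=0$. Prices are *additive* if $\mathrm{Cost}_t(j)=\sum_{k\in j}\mathrm{Cost}_t(\{k\})$. Treatment costs are absorbed into the means of $Y(a)$, so that
$$
\mathrm{Profit}(\pi)=E\Big\{Y(A_1,\dots,A_T)-\sum_{t}\mathrm{Cost}_t(J_t)\Big\}.
$$
A *model* consists of the law of the potential variables, the baseline coordinates and the prices.

Given lists $\mathcal J=(\mathcal J_1,\dots,\mathcal J_T)$, let $\mathrm{Opt}(\mathcal J)$ be the supremum of the profit over regimes with $J_t\in\mathcal J_t\cup\{\emptyset\}$. Let $\mathrm{Opt}$ be the supremum when all subsets are allowed. We study
$$
\mathrm{Loss}(K_1,\dots,K_T)=\mathrm{Opt}-\max_{|\mathcal J_t|\le K_t,\ t\in[T]}\mathrm{Opt}(\mathcal J),\qquad K_t\ge1 .
$$
The lists may be tailored to the model. A lower bound on this loss therefore also applies to lists chosen from data, at any sample size.

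**Assumption 1 (Gaussian model).** For every $a\in[m]^T$, the vector $(S_1,S_2(a_1),\dots,S_T(a_{1:T-1}),Y(a))$ is Gaussian, possibly singular, and $\mathrm{var}\{Y(a)\}\le1$.

The variance bound fixes the unit of profit. Means, dimensions and correlations are unrestricted.

## 3 Short Candidate Lists

### 3.1 The Optimal Regime

We use the Gaussian preposterior analysis of Raiffa and Schlaifer (1961). A *node* at stage $t$ is a fixed sequence of earlier decisions, $\nu=(j_1,a_1,\dots,j_{t-1},a_{t-1})$. Let $Y_\nu\in\mathbb R^{q_t}$ collect the potential outcomes compatible with these treatments. Let $O_\nu$ collect the potential covariates seen along $\nu$ before stage $t$. Adding the stage-$t$ baseline gives $O_\nu^+$, and adding the set $j$ as well gives $O_{\nu j}$. Define the increments
$$
B_\nu=E(Y_\nu\mid O_\nu^+)-E(Y_\nu\mid O_\nu),\qquad G_{\nu j}=E(Y_\nu\mid O_{\nu j})-E(Y_\nu\mid O_\nu^+).
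$$
Starting from $W_\nu(x)=x$ at stage $T+1$, set
$$
\begin{aligned}
Q_\nu(\mu,j)&=E\max_a W_{(\nu,j,a)}\{(\mu+G_{\nu j})^a\}-\mathrm{Cost}_t(j),\\
V_\nu(\mu)&=\max_{j\in\mathcal J_t\cup\{\emptyset\}}Q_\nu(\mu,j),\qquad W_\nu(x)=E\,V_\nu(x+B_\nu).
\end{aligned}\tag{3.1}
$$
A star marks these functions when all subsets are allowed.

Let $\mathcal C_q$ be the class of convex, coordinatewise nondecreasing functions $f$ on $\mathbb R^q$ such that $f(x+s\mathbf 1)=f(x)+s$ and $f(x)-\max x$ is bounded. These functions are 1-Lipschitz in the supremum norm, and their subgradients are probability vectors.

**Lemma 3.1.** *Let Assumption 1 hold, and put $R=2Tm^{T/2}$.*

*(a) Under any regime, each increment is conditionally centered Gaussian given the preceding history. Its covariance is determined by $\nu$, or by $(\nu,j)$, and has diagonal entries at most one.*

*(b) The functions $Q_\nu(\cdot,j),V_\nu,W_\nu$ belong to $\mathcal C_{q_t}$. Moreover,*
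$$
0\le W_\nu(x)-\max x\le R,\qquad Q_\nu(x,\emptyset)\ge\max x,\qquad Q_\nu(x,j)\le\max x+R-\mathrm{Cost}_t(j).
$$

*(c) At the initial node, $\mathrm{Opt}(\mathcal J)=W_\nu(EY_\nu)$. This profit is attained by taking the maximizing decisions in (3.1) at the current conditional mean.*

Thus the covariate values matter only through $d_t$ contrasts between treatment sequences. The identities of the previously assessed covariates still matter, because they determine the future covariances.

### 3.2 Algorithm

At each node, we select representative values of the contrasts and list the sets that are optimal for them.

**Algorithm 1 (Construction of candidate lists).** The inputs are a model satisfying Assumption 1 and $\varepsilon\in(0,1]$. Initially, only the initial node is active. For $t=1,\dots,T$ and each active node $\nu$ at stage $t$:

1. For $h\in\mathbf 1^\perp\subset\mathbb R^{q_t}$, let $j(h)$ maximize $Q_\nu^*(EY_\nu+h,\cdot)$. Let $g(h)$ be the projection onto $\mathbf 1^\perp$ of a subgradient of $Q^*_\nu(\cdot,j(h))$ at $EY_\nu+h$.
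2. For each integer $k\ge0$ with $2^k\le\varepsilon^{-1/2}$, choose a maximal family of points with $\|h\|\le2^k$ whose images $h+g(h)$ are more than $4^k\sqrt\varepsilon$ apart. Also choose $h=0$.
3. Let $\mathcal J_\nu$ consist of $j(h)$ for the chosen points. Activate $(\nu,j,a)$ for all $j\in\mathcal J_\nu$ and $a\in[m]$.

Return $\mathcal J_t=\bigcup_\nu\mathcal J_\nu$, with the union over the active nodes at stage $t$.

Step 1 optimizes over all subsets, so this algorithm establishes existence only. Proposition 4.4 addresses computation.

## 4 Theoretical Results

The following additional condition isolates the effect of serial dependence.

**Assumption 2 (Independent stages).** For every $a$, the vectors $S_1,S_2(a_1),\dots,S_T(a_{1:T-1})$ are mutually independent.

**Theorem 4.1.** *Under Assumption 1, the lists returned by Algorithm 1 satisfy*
$$
\mathrm{Opt}-\mathrm{Opt}(\mathcal J)\le C\varepsilon,\qquad|\mathcal J_t|\le C\varepsilon^{-D_t/2}\quad(t\in[T]).
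$$
*If Assumption 2 also holds, the choices in the algorithm can be made so that $|\mathcal J_t|\le C\varepsilon^{-d_t/2}$.*

Our main result shows that none of these exponents can be reduced, even if the lists at all other stages are unrestricted.

**Theorem 4.2.** *Fix $t\in[T]$ and an integer $K\ge1$.*

*(a) There is a model satisfying Assumption 1 in which*
$$
\mathrm{Opt}-\mathrm{Opt}(\mathcal J)\ge cK^{-2/D_t}\qquad\text{whenever }|\mathcal J_t|\le K.
$$
*It has additive prices and at most $CK^{1/D_t}$ covariates, all standard normal and unaffected by treatment. Each covariate is correlated with at most one other, and that correlation lies in $[0,\tfrac12K^{-1/(2D_t)}]$.*

*(b) There is a model satisfying Assumptions 1 and 2, with additive prices and independent standard normal covariates, in which the same inequality holds with $d_t$ in place of $D_t$.*

**Corollary 4.3.** *With the supremum taken over all models satisfying Assumption 1,*
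$$
c\sum_{t=1}^TK_t^{-2/D_t}\le\sup\mathrm{Loss}(K_1,\dots,K_T)\le C\sum_{t=1}^TK_t^{-2/D_t}.
$$
*Over models that also satisfy Assumption 2, the same holds with $d_t$ in place of $D_t$.*

For $m=2$ we have $D_T=2^{T+1}-T-2$. For $T=m=2$ we have $(D_1,D_2)=(3,4)$, and the hard model for $t=2$ is easy to describe. The first stage offers three families of tests, and the best number to buy from each varies with three baseline contrasts. The second stage offers a fourth family, together with a cheap, noisy proxy for each first-stage test. A proxy is useful only when its original was skipped. A good second-stage set must therefore encode four numbers.

The result limits what can be achieved by improving the estimation step of balanced Q-learning. For any learned regime $\hat\pi$ that uses the lists $\mathcal J$,
$$
\mathrm{Opt}-\mathrm{Profit}(\hat\pi)=\{\mathrm{Opt}-\mathrm{Opt}(\mathcal J)\}+\{\mathrm{Opt}(\mathcal J)-\mathrm{Profit}(\hat\pi)\}.
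$$
Theorem 4.2 of Chen and Zhang concerns regret within the lists. Its estimation term is $n^{-(r+1)/2}$, for sample size $n$ and margin exponent $r\ge1$. Making the first term equally small over our class requires
$$
|\mathcal J_1|\gtrsim n^{3(r+1)/4},\qquad|\mathcal J_2|\gtrsim n^{r+1},
$$
so the candidates must eventually outnumber the observations. This compares orders only, since their theorem assumes fixed lists and bounded covariates.

On the positive side, Theorem 4.1 removes the need to enumerate subsets when different biomarkers evolve independently, as they do in the simulations of Chen and Zhang.

**Proposition 4.4.** *Let Assumption 1 hold with additive prices. Suppose that the covariates form $p$ groups, each with at most one covariate per stage, and that the groups are independent under every treatment sequence. For fixed $(T,m)$ and $\varepsilon\in(0,1]$, lists with $|\mathcal J_t|\le C\varepsilon^{-D_t/2}$ and loss at most $\varepsilon$ can be computed from the model parameters. The number of arithmetic, comparison and rounding operations is polynomial in $p$, with a degree depending on $(T,m,\varepsilon)$.*

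Lastly, linearity of the treatment contrasts cannot replace Assumption 1.

**Proposition 4.5.** *Let $T=1$, $m=2$ and $b=1/(2\sqrt\pi)$. There are non-Gaussian models with $p$ baseline and $p$ costly covariates, equal additive prices and outcome variances at most one, with the following properties. The treatment contrast given the baseline and any assessed set is linear, $\mathrm{Opt}\to b/2$ as $p\to\infty$, and every list of size $K$ satisfies*
$$
\mathrm{Opt}(\mathcal J)\le b/4+b\sqrt{2\log(K+1)/p}.
$$

In these models, every list of subexponential size loses at least half of the optimal profit in the limit.

## 5 Discussion

In Gaussian models, the number of candidate sets needed for a given accuracy is bounded in terms of the numbers of stages and treatments alone. Its worst-case exponent is determined exactly, and it grows exponentially with the number of stages.

Several questions remain. Our constants are not optimized in $(T,m)$. The hard models vary with the list size, so a particular population may need much shorter lists. The polynomial in Proposition 4.4 has high degree, and a practical method for selecting lists from data would be useful. It would also be of interest to identify the non-Gaussian models that admit bounds free of the covariate dimension.

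---

# Supplementary Material

## S1 Proof of the upper bound

**Proof of Lemma 3.1.** Each coordinate of $E(Y_\nu\mid O_{\nu j})$ is affine in the Gaussian vector $O_{\nu j}$. Hence $G_{\nu j}$ is centered and jointly Gaussian with $O_\nu^+$. It is uncorrelated with $O_\nu^+$, and so independent of it. The event that a regime reaches $\nu$ and selects $j$ is determined by $O_\nu^+$, and on this event the history is $O_\nu^+$. The same reasoning applies to $B_\nu$ and $O_\nu$. Each coordinate of an increment is a martingale difference of some $Y(a)$, so its variance is at most one. This proves (a).

The operations in (3.1) preserve the classes $\mathcal C_q$. The lower bounds in (b) follow by backward induction and Jensen's inequality. The upper bounds hold because at most $2T$ increments remain, each with expected supremum norm at most $m^{T/2}$.

For (c), let $\nu_t$ be the node reached by a regime $\pi$ that uses $\mathcal J$. Let $\mu_t$ and $\tilde\mu_t$ be the conditional means of the remaining outcomes just before and after its assessment. By (a), the terms of (3.1) telescope to
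$$
\begin{aligned}
W_{\nu_1}(EY_{\nu_1})-\mathrm{Profit}(\pi)
={}&\sum_tE\{V_{\nu_t}(\mu_t)-Q_{\nu_t}(\mu_t,J_t)\}\\
&+\sum_tE\Big\{\max_aW_{(\nu_t,J_t,a)}(\tilde\mu_t^{\,a})-W_{\nu_{t+1}}(\tilde\mu_t^{A_t})\Big\}.
\end{aligned}\tag{S1.1}
$$
Every term is nonnegative, and all vanish for the maximizing decisions. ∎

**Proof of Theorem 4.1.**

**Step 1: Size of the lists.** At a stage-$t$ node, the images chosen at level $k$ lie in a $d_t$-dimensional ball of radius $2^{k+1}$. By comparison of volumes, there are at most $(5\cdot2^{-k}\varepsilon^{-1/2})^{d_t}$ of them. Summing over $k$ gives
$$
|\mathcal J_\nu|\le b_t:=3\cdot5^{d_t}\varepsilon^{-d_t/2}.
$$
At most $\prod_{u<t}(mb_u)$ nodes are active at stage $t$, so $|\mathcal J_t|\le C\varepsilon^{-D_t/2}$.

Under Assumption 2, the laws of the increments depend on $\nu$ only through its treatments. The same is then true of $Q^*_\nu$, and it is always true of $EY_\nu$. Making identical choices at nodes with identical treatments gives $|\mathcal J_t|\le m^{t-1}b_t$.

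**Step 2: Error at one node.** Put $f(h)=V_\nu^*(EY_\nu+h)$ on $\mathbf 1^\perp$. The function $Q_\nu^*(EY_\nu+\cdot,j(h))$ lies below $f$ and touches it at $h$, so $g(h)$ is a subgradient of $f$ there. For any $h,h'$,
$$
\begin{aligned}
f(h)-Q_\nu^*(EY_\nu+h,j(h'))&\le f(h)-f(h')-g(h')^\top(h-h')\\
&\le\{g(h)-g(h')\}^\top(h-h')\\
&\le\tfrac14\|h+g(h)-h'-g(h')\|^2 .
\end{aligned}
$$
Let $k\ge0$ be the least integer with $\|h\|\le2^k$, so that $2^k\le2(1+\|h\|)$. If $2^k\le\varepsilon^{-1/2}$, maximality provides a chosen $h'$ for which the last line is at most $16^k\varepsilon/4\le4\varepsilon(1+\|h\|)^4$. Otherwise $1<4\varepsilon(1+\|h\|)^2$, and with $h'=0$ the middle line is at most $2\|h\|\le8\varepsilon(1+\|h\|)^4$. Shifts along $\mathbf 1$ do not affect $V^*_\nu-Q^*_\nu$. Therefore, for every $\mu$,
$$
V_\nu^*(\mu)-\max_{j\in\mathcal J_\nu}Q_\nu^*(\mu,j)\le8\varepsilon(1+\|\mu-EY_\nu\|)^4.\tag{S1.2}
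$$

**Step 3: Total error.** Consider the regime that maximizes $Q_\nu^*$ over $\mathcal J_\nu$ and chooses treatments by maximizing $W^*$. It visits only active nodes. The vector $\mu_t-(EY_\nu)|_{\nu=\nu_t}$ is a sum of subvectors of $2t-1$ increments. Its fourth moment is at most $C$ by Lemma 3.1(a) and Minkowski's inequality. Applying (S1.1) to the starred functions and using (S1.2), the regime loses at most $C\varepsilon$. ∎

## S2 Proof of the lower bound

We first show that the marginal values of suitable tests vary in all $q-1$ directions. The symbol $\nabla$ denotes differentiation in $\mu$.

**Lemma S2.1.** *Let $q\ge2$ and $\Phi\in\mathcal C_q$. For positive semidefinite $\Sigma$, put $F(\mu,\Sigma)=E\Phi(\mu+G)$ with $G\sim N(0,I+\Sigma)$.*

*(a) $F(\cdot,\Sigma)$ belongs to $\mathcal C_q$ and is real analytic. Every derivative of $F$ of positive order in $(\mu,\Sigma)$ is bounded. Its derivative in $\Sigma$ along $\lambda\lambda^\top$ is $\frac12\nabla^2F[\lambda,\lambda]$.*

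*(b) If $\lambda$ is not a multiple of $\mathbf 1$, then $\nabla^2F[\lambda,\lambda]>0$ everywhere.*

*(c) There are a point $\mu^\circ$ and vectors $\lambda_1,\dots,\lambda_{q-1}$, each with distinct coordinates, such that the vectors $\nabla^3F(\mu^\circ,0)[\lambda_i,\lambda_i,\cdot]$ form a basis of $\mathbf 1^\perp$.*

*Proof.* The convolution of a Lipschitz function with the standard Gaussian density is analytic and has bounded derivatives of each positive order. Further convolution preserves these bounds. The formula for derivatives in $\Sigma$ is the heat equation. This proves (a).

By convexity, the second distributional derivative of $\Phi$ along $\lambda$ is a nonnegative measure. It is nonzero, since a function within bounded distance of $\max x$ cannot be affine on a line with direction $\lambda$. Its convolution with a positive density is positive, proving (b).

For (c), we use the classical fact that the fibers of a degenerate Gauss map are flat (cf. Hartman and Nirenberg, 1959), and include the argument. Write $F=F(\cdot,0)$ and
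$$
\mathcal N(\mu)=\{e\in\mathbf 1^\perp:\nabla^3F(\mu)[e,\cdot,\cdot]=0\}.
$$
The vectors $\nabla^3F(\mu)[\lambda,\lambda,\cdot]$ lie in $\mathbf 1^\perp$. By polarization, their orthogonal complement in that space is $\mathcal N(\mu)$. If $\mathcal N(\mu^\circ)=\{0\}$ at some point, we can select a basis from them and perturb the $\lambda_i$ to make their coordinates distinct.

Suppose instead that $\mathcal N(\mu)\ne\{0\}$ everywhere. On the open set where its dimension is minimal, the orthogonal projection $\Pi(\mu)$ onto $\mathcal N(\mu)$ is smooth. Fix a vector $v$ and differentiate $\nabla^3F[\Pi v,\cdot,\cdot]=0$ in a direction $x$:
$$
\nabla^4F[x,\Pi v,\cdot,\cdot]+\nabla^3F[(\partial_x\Pi)v,\cdot,\cdot]=0.\tag{S2.1}
$$
Inserting $e\in\mathcal N(\mu)$ in a free argument gives $\nabla^4F[x,\Pi v,e,\cdot]=0$ for every $x$. By symmetry, the first term of (S2.1) then vanishes when $x=e$. Hence $M=\partial_e\Pi$, whose range lies in $\mathbf 1^\perp$, has range in $\mathcal N(\mu)$. Since $M$ is symmetric, $\Pi M=M\Pi=M$. Differentiating $\Pi^2=\Pi$ gives $M=2M$, so $M=0$.

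Take $\mu_0$ in the open set and a nonzero $e\in\mathcal N(\mu_0)$. Along the local solution of $\mu'(s)=\Pi(\mu(s))e$ starting at $\mu_0$, the projection is constant. Thus $\mu(s)=\mu_0+se$ and $e\in\mathcal N(\mu(s))$. The function $s\mapsto F(\mu_0+se)$ has zero third derivative near zero, so by analyticity it is quadratic on $\mathbb R$. Its second derivative is positive by (b), which contradicts the Lipschitz property. ∎

**Proof of Theorem 4.2.** Fix $t$.

**Step 1: A reference problem.** We define functions backward for $u=t,\dots,1$, starting from $\Phi_t(x)=\max x$ on $\mathbb R^{q_t}$. Given $\Phi_u\in\mathcal C_{q_u}$, Lemma S2.1 provides $F_u$, $\mu_u^\circ$ and $\lambda_{u1},\dots,\lambda_{ud_u}$. For $y\in[0,1]^{d_u}$ and a constant $\Lambda_u$ chosen below, put
$$
\Sigma_u(y)=\sum_iy_i\lambda_{ui}\lambda_{ui}^\top,\qquad Q_u(\mu,y)=F_u\{\mu,\Sigma_u(y)\}-\Lambda_u\|y\|^2 .
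$$
With $B_u\sim N(0,I)$, define
$$
V_u(\mu)=\max_yQ_u(\mu,y),\qquad W_u(x)=EV_u(x+B_u),\qquad\Phi_{u-1}(x)=\max_aW_u(x^a).
$$
The last definition is used when $u>1$, and it gives $\Phi_{u-1}\in\mathcal C_{q_{u-1}}$.

Let $g(\mu,y)$ be the gradient of $F_u\{\mu,\Sigma_u(y)\}$ in $y$. Its coordinates $\frac12\nabla^2F_u[\lambda_{ui},\lambda_{ui}]$ are positive and bounded, with bounded derivatives. Take $\Lambda_u$ so large that the Hessian of $Q_u$ in $y$ is at most $-2I$ and $2\Lambda_u>\sup g_i$ for all $i$. The maximizer $y_u^*(\mu)$ is then unique and interior, and it solves $g(\mu,y)=2\Lambda_uy$. Moreover,
$$
\|y-y_u^*(\mu)\|^2\le V_u(\mu)-Q_u(\mu,y)\le C\|y-y_u^*(\mu)\|^2.\tag{S2.2}
$$

The map $y_u^*$ depends only on $\mu^\perp$, and its Jacobian is $(2\Lambda_uI-\partial_yg)^{-1}\partial_\mu g$. By Lemma S2.1(c), $\partial_\mu g(\mu_u^\circ,0)$ is invertible on $\mathbf 1^\perp$. Since $y_u^*(\mu_u^\circ)\to0$ as $\Lambda_u\to\infty$, we can enlarge $\Lambda_u$ so that the Jacobian at $\mu_u^\circ$ is invertible on $\mathbf 1^\perp$. Consequently, $y_u^*$ maps some bounded open set $\mathcal U_u\subset\mathbf 1^\perp$ diffeomorphically onto an open cube $\Omega_u$, with bounded Jacobian. All these choices depend only on $(T,m,t)$.

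The reference problem is the following controlled process, started at $x_1=0$. At stage $u$, a policy sees $\mu_u=x_u+B_u$, where $B_u$ is independent of the past, and chooses $y_u$. If $u<t$, it then sees $\tilde\mu_u=\mu_u+G_u$, where $G_u$ is conditionally $N\{0,I+\Sigma_u(y_u)\}$. It chooses $A_u$, and $x_{u+1}=\tilde\mu_u^{A_u}$. Policies may use the whole past and additional randomness. Define the total gap
$$
\Gamma=\sum_{u\le t}E\{V_u(\mu_u)-Q_u(\mu_u,y_u)\}+\sum_{u<t}E\{\Phi_u(\tilde\mu_u)-W_{u+1}(\tilde\mu_u^{A_u})\}.
$$
Telescoping gives
$$
E\Big[F_t\{\mu_t,\Sigma_t(y_t)\}-\sum_{u\le t}\Lambda_u\|y_u\|^2\Big]=W_1(0)-\Gamma.\tag{S2.3}
$$
The greedy policy takes $y_u^*(\mu_u)$ and a treatment $A_u^*$ maximizing $W_{u+1}(\tilde\mu_u^{\,a})$. We write $E_*$ for expectation under this policy.

**Step 2: Stability.** Let $H$ be a function of $(\mu_t,A_{1:t-1},y_{1:t})$ that is bounded by $C$ and is $C$-Lipschitz in $y_{1:t}$. We claim that every policy satisfies
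$$
|EH-E_*H|\le C\sqrt\Gamma.\tag{S2.4}
$$

Compare two hybrid policies that switch from the given policy to the greedy one, just before and just after a given decision. Greedy decisions depend only on the current mean vector. The conditional expectation of $H$ after switching is therefore bounded, and Lipschitz in the earlier $y$'s.

By Pinsker's inequality, using $y_u$ in place of $y_u^*(\mu_u)$ changes the law of $\tilde\mu_u$ by at most $C\|y_u-y_u^*(\mu_u)\|$ in total variation, since both covariances are at least $I$. A non-greedy treatment changes the conditional expectation by at most $2\sup|H|$. Summing over decisions,
$$
|EH-E_*H|\le C\sum_{u\le t}E\|y_u-y_u^*(\mu_u)\|+C\sum_{u<t}P(A_u\ne A_u^*).
$$
The first sum is at most $C\sqrt\Gamma$ by (S2.2).

For the second sum, condition on the past and write $G_u$ as a standard Gaussian vector plus an independent remainder. The average of the standard vector over block $a$ is independent of its centered part and of the other blocks. This average enters $W_{u+1}(\tilde\mu_u^{\,a})$ additively. Hence $W_{u+1}(\tilde\mu_u^{\,a})-W_{u+1}(\tilde\mu_u^{\,a'})$ has density at most $C$ whenever $a\ne a'$.

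If $A_u\ne A_u^*$, then either the treatment gap exceeds $s$, or one of these differences is at most $s$ in absolute value. Thus $P(A_u\ne A_u^*)\le\Gamma/s+Cs$ for all $s>0$. Optimizing over $s$ proves (S2.4).

**Step 3: The ideal choices fill a box.** Define
$$
\mathcal E=\{\mu_u^\perp\in\mathcal U_u\text{ for all }u\le t\},\qquad\mathbf y^*=(y_1^*(\mu_1),\dots,y_t^*(\mu_t))\in\mathbb R^{D_t}.
$$
Given any past with $\|x_u^\perp\|\le C$, the vector $\mu_u^\perp$ has density at least $c$ on $\mathcal U_u$. On the event $\mu_u^\perp\in\mathcal U_u$, the conditional law of $y_u^*(\mu_u)$ therefore dominates $c$ times Lebesgue measure on $\Omega_u$. For $u<t$ and any choice of $y_u$, we have $\|G_u\|\le C$ with conditional probability at least $1/2$. If also $\mu_u^\perp\in\mathcal U_u$, this bounds $\|x_{u+1}^\perp\|$ for every treatment. Iterating, every policy satisfies
$$
P(\mathcal E,\ \mathbf y^*\in\mathcal A)\ge c\,\mathrm{vol}(\mathcal A)\qquad\text{for Borel }\mathcal A\subset\Omega_1\times\dots\times\Omega_t.\tag{S2.5}
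$$

Set $\rho=c_0K^{-1/D_t}$, where the constant $c_0\le1$ is so small that $K+1$ balls of radius $\rho$ cover at most half of this box. For every set $\mathcal P$ of at most $K+1$ points,
$$
P\{\mathcal E,\ \mathrm{dist}(\mathbf y^*,\mathcal P)\ge\rho\}\ge c.\tag{S2.6}
$$

**Step 4: The model.** For $u<t$, let $\tilde\lambda_{ui}\in\mathbb R^{q_t}$ be the block of $\lambda_{ui}$ selected by $A_{u:t-1}$, and put
$$
\gamma_{ui}=\tfrac12\nabla^2F_t\{\mu_t,\Sigma_t(y_t)\}[\tilde\lambda_{ui},\tilde\lambda_{ui}].
$$
These quantities are bounded and Lipschitz in $y_t$. They are positive by Lemma S2.1(b), because $\tilde\lambda_{ui}$ has distinct coordinates. By compactness, there is a constant $\kappa>0$ such that $\gamma_{ui}\ge2\kappa$ whenever $\mu_t^\perp\in\mathcal U_t$, for all $y_t$ and all treatments.

Let $\eta=\theta\rho$, where the constant $\theta\in(0,1/4]$ is chosen in Step 7, and let $N=\lceil1/\eta\rceil$. Each stage $u\le t$ has the following covariates, all independent and standard normal:

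- a baseline vector $B_u\in\mathbb R^{q_u}$;
- a non-baseline vector $Z_u\in\mathbb R^{q_u}$, whose coordinates have price zero;
- tests $X_{uik}$ for $i\in[d_u]$ and $k\in[N]$, with prices $\Lambda_u(2k-1)/N^2$.

For each test with $u<t$, stage $t$ also offers the proxy
$$
X'_{uik}=\sqrt\eta\,X_{uik}+\sqrt{1-\eta}\,\xi_{uik}
$$
at price $\eta\kappa/N$, where the $\xi_{uik}$ are further independent standard normal variables. Stages after $t$ have no covariates. The outcomes are
$$
Y(a)=\sum_{u\le t}\Big(B_u+Z_u+N^{-1/2}\sum_{i,k}\lambda_{ui}X_{uik}\Big)_{a_{u:T}} .
$$
Their variances are bounded independently of $N$. Dividing outcomes and prices by a constant enforces Assumption 1 and changes all losses by that constant, so we omit this rescaling. The number of covariates and the correlation $\sqrt\eta$ satisfy the bounds in the theorem.

**Step 5: The profit of a regime.** Adding $Z_u$ to every stage-$u$ candidate, including the empty set, cannot reduce the optimal profit. It therefore suffices to bound the profit of regimes that always assess $Z_u$ and use at most $K+1$ sets at stage $t$.

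For any regime that always assesses $Z_u$, let $y_{ui}$ be the fraction of the tests in family $(u,i)$ that it buys. These cost at least $\Lambda_uy_{ui}^2$, with equality if it buys the cheapest ones. For $u<t$, let $Nw_{ui}$ be the number of proxies bought for this family. Let $Nv_{ui}$ be the number of those whose originals were not bought. Then
$$
0\le v_{ui}\le\min(w_{ui},1-y_{ui}).\tag{S2.7}
$$

Up to the choice of $y_t$, the conditional means of the outcomes follow the reference process. A proxy whose original is known adds no information. Any other proxy explains a fraction $\eta$ of the variance of its original. The assessment increment at stage $t$ thus has covariance
$$
I+\Sigma_t(y_t)+\eta\sum_{u<t,\,i}v_{ui}\tilde\lambda_{ui}\tilde\lambda_{ui}^\top .
$$
No later information arrives, so the best continuation earns the largest coordinate of the resulting mean. Lemma S2.1(a), Taylor's theorem and (S2.3) give
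$$
\mathrm{Profit}(\pi)\le W_1(0)-\Gamma+\eta E\sum_{u<t,\,i}(v_{ui}\gamma_{ui}-\kappa w_{ui})+C\eta^2.\tag{S2.8}
$$
If the regime buys the cheapest tests in each family and treats optimally from stage $t$ onward, the reverse inequality holds with $-C\eta^2$.

Define
$$
H=\sum_{u<t,\,i}(1-y_{ui})(\gamma_{ui}-\kappa)_+,\qquad\Delta=\sum_{u<t,\,i}|w_{ui}-(1-y_{ui})|.
$$
The function $H$ meets the conditions of Step 2. Dropping subscripts, (S2.7) always gives $v\gamma-\kappa w\le(1-y)(\gamma-\kappa)_+$. When $\gamma\ge2\kappa$, treating $w\ge1-y$ and $w<1-y$ separately gives the stronger bound
$$
v\gamma-\kappa w\le(1-y)(\gamma-\kappa)-\kappa|w-(1-y)|.
$$
The sum in (S2.8) is therefore at most $H-\kappa\Delta I(\mathcal E)$. Using (S2.4) and $C\eta\sqrt\Gamma\le\Gamma/2+C^2\eta^2/2$, we obtain
$$
\mathrm{Profit}(\pi)\le W_1(0)+\eta E_*H-\Gamma/2-\eta\kappa E\{\Delta I(\mathcal E)\}+C\eta^2.\tag{S2.9}
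$$

**Step 6: An unrestricted regime.** Round each coordinate of $y_u^*(\mu_u)$ to the nearest multiple of $1/N$, buy the corresponding cheapest tests, and choose treatments greedily. At stage $t$, buy exactly the proxies of the skipped tests in the families with $\gamma_{ui}>\kappa$, and then treat optimally.

By (S2.2), this regime has $\Gamma\le C/N^2\le C\eta^2$. Its sum in (S2.8) equals $H$. The reverse form of (S2.8), together with (S2.4), yields
$$
\mathrm{Opt}\ge W_1(0)+\eta E_*H-C\eta^2.\tag{S2.10}
$$

**Step 7: Comparison.** Let $\pi$ use at most $K+1$ sets at stage $t$. Its stage-$t$ set determines the point
$$
\mathbf z=\big((1-w_{ui})_{u<t,\,i},\ y_t\big)\in\mathbb R^{D_t},
$$
which consequently takes at most $K+1$ values. With $\mathbf y=(y_1,\dots,y_t)$, we have $\|\mathbf y-\mathbf z\|\le\Delta$. By (S2.6), with probability at least $c$, the event $\mathcal E$ occurs and $\|\mathbf y^*-\mathbf z\|\ge\rho$. In that case either $\|\mathbf y-\mathbf y^*\|\ge\rho/2$ or $\Delta\ge\rho/2$.

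By (S2.2), $\Gamma\ge E\|\mathbf y-\mathbf y^*\|^2$. Subtracting (S2.9) from (S2.10) gives
$$
\mathrm{Opt}-\mathrm{Profit}(\pi)\ge c\min(\rho^2,\eta\rho)-C\eta^2=(c\theta-C\theta^2)\rho^2 .
$$
The constants do not depend on $\theta$. Choosing $\theta$ small proves part (a).

For part (b), delete the proxies and leave $N$ free. Then (S2.3) gives $\mathrm{Profit}(\pi)\le W_1(0)-\Gamma$, and rounding gives $\mathrm{Opt}\ge W_1(0)-C/N^2$. The vector $y_t$ takes at most $K+1$ values. By (S2.5), the law of $y_t^*(\mu_t)$ dominates $c$ times Lebesgue measure on $\Omega_t$. The volume argument in dimension $d_t$ and (S2.2) give $\Gamma\ge cK^{-2/d_t}$. Taking $N$ sufficiently large proves (b). ∎

## S3 Proof of the remaining results

**Proof of Corollary 4.3.** For the lower bound, apply Theorem 4.2 at a stage that maximizes $K_t^{-2/D_t}$. For the upper bound, put $\varepsilon=\max_t(C/K_t)^{2/D_t}$, with $C$ from Theorem 4.1. If $\varepsilon\le1$, that theorem gives lists of the required sizes. If $\varepsilon>1$, Lemma 3.1 bounds the loss by $R\le R\varepsilon$. The argument under Assumption 2 is the same, with $d_t$ in place of $D_t$. ∎

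**Proof of Proposition 4.4.** We use rounding and dynamic programming, as in the knapsack scheme of Ibarra and Kim (1975). By Theorem 4.1, there are lists of prescribed lengths $K_t\le C\varepsilon^{-D_t/2}$ with loss at most $\varepsilon/2$, where repeated and empty entries are allowed. By Lemma 3.1(b), entries priced above $R$ are never optimal and can be replaced by the empty set.

Define the *signature* of a choice of lists to consist of the prices of its entries and the covariance matrices in (3.1), indexed by paths of list positions and treatments. Its length $L$ depends only on $(T,m,\varepsilon)$. The value $\mathrm{Opt}(\mathcal J)$ is uniformly continuous in the signature, with a modulus independent of $p$ and of the means. To see this, couple Gaussian increments through their covariance square roots and use the Lipschitz property in Lemma 3.1(b). Fix $\delta\in(0,1]$ so that entrywise changes of at most $\delta$ alter the value by at most $\varepsilon/4$.

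By independence and additivity, the signature is a sum of $p$ group contributions. Each contribution depends only on which list entries contain that group's covariates, and the number of such membership patterns is bounded independently of $p$. The covariance contributions are positive semidefinite, and their total diagonal is at most one. All their partial sums therefore have entries in $[-1,1]$.

Round each contribution down, entrywise, to a multiple of $\delta/p$. Process the groups in order, keeping one membership assignment for each attainable rounded partial sum and discarding sums with a price above $R$. At most $(Cp/\delta)^L$ sums are stored at each step. One of the final assignments has the same rounded signature as the lists above. Its true signature is within $\delta$ of theirs, so its loss is at most $3\varepsilon/4$.

Evaluate each final assignment to accuracy $\varepsilon/8$ by replacing the Gaussian laws in (3.1) with finitely supported approximations. The covariances lie in a compact set and the functions are uniformly Lipschitz, so a fixed finite family of approximations suffices. Each evaluation takes a bounded number of operations once the signature is computed. The assignment with the largest evaluated profit has loss at most $\varepsilon$. ∎

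**Proof of Proposition 4.5.** Let the baseline covariates $U_1,\dots,U_p$ be independent Bernoulli$(1/2)$ variables. Let the costly covariates be $X_k=U_kZ_k$, where the $Z_k$ are independent standard normal variables, independent of the baseline. Each has price $b/p$. The two potential outcomes are $0$ and $p^{-1/2}\sum_kX_k$. Given the baseline and an assessed set $j$, the contrast is $p^{-1/2}\sum_{k\in j}X_k$, which is linear.

Write $x_j=p^{-1}\sum_{k\in j}U_k$. Since $E(Z_1)_+=\sqrt2\,b$, the best profit from assessing $j$, conditional on the baseline, is
$$
b\sqrt{2x_j}-b|j|/p.
$$
This is at most $b(\sqrt{2x_j}-x_j)\le b/2$. Taking $j=\{k:U_k=1\}$ gives $|j|/p=x_j\to1/2$ in probability, so $\mathrm{Opt}\to b/2$ by bounded convergence.

For any $j$, the conditional profit can also be written as
$$
b\big(\sqrt{2x_j}-2x_j\big)+\frac bp\sum_{k\in j}(2U_k-1)\le\frac b4+\frac bp\sum_{k\in j}(2U_k-1).
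$$
The last sum has at most $p$ independent Rademacher terms. Its expected maximum over $K+1$ fixed sets is at most $\sqrt{2p\log(K+1)}$, which proves the claim. ∎
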